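# A Short Proof of the Density Theorem for εk⁰-Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous $K$-convex function from a Banach space into a normed space ordered by a convex cone $K$. Henkel showed, under further assumptions on the spaces and the cone, that every $\varepsilon k^0$-subgradient of $f$ is close to a subgradient in the sense of Thierfelder at a nearby point. We give a short proof with the same constants. It consists of one telescoping sum and one application of the Hahn–Banach theorem to a Lipschitz envelope. Of the order it requires only a strictly positive continuous linear functional, and Henkel's assumptions provide one.

**Keywords:** *ε-subdifferentials, cone-convex functions, Brøndsted–Rockafellar theorem, Lipschitz envelope, scalarization*

**AMS subject classification:** 90 C 25, 90 C 48

## 1. Introduction

Brøndsted and Rockafellar [1] showed that an $\varepsilon$-subgradient of a proper lower semicontinuous convex function on a Banach space can be approximated by an exact subgradient at a nearby point. For functions with values in an ordered space there are several notions of subgradient. We use one due to Thierfelder [13], together with the $\varepsilon k^0$-subdifferential of Tammer [12]. Henkel [8: Theorem 2] carried the result of [1] over to these notions.

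Let us describe this theorem; the definitions are given in Subsection 3.1. Suppose that $X$ is a Banach space and $Y$ a Banach lattice whose positive cone $K$ has a weakly compact base. Suppose also that $Y$ is conditionally complete or that $X$ is a Gâteaux differentiability space. Let $f:X\to Y$ be continuous and $K$-convex, and let $k^0\in K$ have norm one. The theorem asserts that, for $x_0\in X$, $\varepsilon,\mu>0$ and $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$, there are $x$ and $T$ with

$$T\in\partial^{(\not>)}f(x),\qquad \|x-x_0\|\le\frac1\mu,\qquad \|T-T_0\|\le\mu\varepsilon, \tag{1}$$

and that the domain of $\partial^{(\not>)}f$ is dense in that of $f$.

The proof in [8] starts from Ekeland's principle. It then applies a vector-valued sum rule from [13] twice, and it estimates a vector-valued subdifferential by means of the lattice norm. These steps account for the assumptions on $X$ and $Y$. The usual proof of the real-valued case (see Phelps [10: Theorem 3.17]) has the same three parts: Ekeland's principle, a sum rule and the subdifferential of the norm. Carlier [2] and Domínguez Corella and Villegas-Acuña [3] treat the real-valued case by a single proximal step. That approach needs a minimizer, which exists in Hilbert spaces but may fail to exist in a general Banach space.

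Our proof makes two simplifications. First, we change $T_0$ only in the direction $k^0$. The unknown is then a single linear functional, and the vector-valued calculus disappears together with the assumptions made for it. Second, one Lipschitz envelope supplies both the point $x$ and this functional. A telescoping sum gives a point where the envelope touches the scalarized function, and any linear functional supporting the envelope there has all the required properties. Thus even the real-valued case needs no nested sets, no sum rule and no separation in $X\times\mathbb R$. The Hahn–Banach theorem is the only result we quote.

The ingredients have earlier sources. The scalarization of $f-T_0$ is taken from [8]. Operators with range $\mathbb Rk^0$ are a standard device in vector optimization, and linear scalarization of related subdifferentials is studied in [5, 7]. The envelope is that of Pasch and Hausdorff. Its connection with subgradients of bounded norm is known; see Hiriart-Urruty [9] and Fitzpatrick and Phelps [6]. A touching point is the same thing as a point satisfying Ekeland's inequality in its non-strict form. Our rule of descending halfway is adapted from the proof of that principle in [4], usually attributed to Crandall, where the infima are taken over nested sets. What we contribute is the combination of these ideas into one direct argument.

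Section 2 contains the notation and two lemmas. In Section 3 we prove the density theorem (Theorem 1) and read off Henkel's result (Corollary 1).

## 2. Preliminaries

All spaces are real. Let $Y$ be a normed space and $K\ne\{0\}$ a pointed convex cone in $Y$. We write $y_1\le_K y_2$ for $y_2-y_1\in K$ and put

$$(K^*)^0=\big\{z^*\in Y^*:\ z^*(y)>0\ \text{ for all } y\in K\setminus\{0\}\big\}.$$

A *base* of $K$ is a convex set $B\subset K$ such that every non-zero element of $K$ can be written in exactly one way as $tb$ with $t>0$ and $b\in B$. A base does not contain $0$. Otherwise a non-zero $b\in B$ would have the two representations $1\cdot b$ and $2\cdot\frac b2$.

We use the Hahn–Banach theorem for a convex majorant, applied to the zero subspace.

**Lemma 1** (see, e.g., Reed and Simon [11: Theorem III.5]). *Let $E$ be a linear space and $p:E\to\mathbb R$ a convex function with $p(0)=0$. Then there is a linear functional $u$ on $E$ with $u\le p$.*

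If $E$ is normed and $p(h)\le\lambda\|h\|$ for all $h$, then inserting $\pm h$ shows that $u\in E^*$ and $\|u\|\le\lambda$.

The next fact is well known. It serves only to show that the assumptions of [8] imply ours.

**Lemma 2.** *If $K$ has a closed base $B$, in particular a weakly compact one, then $(K^*)^0\neq\emptyset$.*

**Proof.** We have $d=\operatorname{dist}(0,B)>0$. The function $p(y)=\operatorname{dist}(y,B)-d$ is convex, with $p(0)=0$ and $p(y)\le\|y\|$. Lemma 1 gives $u\in Y^*$ with $u\le-d$ on $B$. Hence $-u\in(K^*)^0$. ∎

## 3. Approximation of εk⁰-subgradients

**3.1 The subdifferentials.** Let $X$ be a Banach space and $L(X,Y)$ the space of continuous linear operators from $X$ to $Y$. As in [8], we write $\dot Y=Y\cup\{\infty\}$, where $\infty$ is a greatest element, and set $z^*(\infty)=\infty$ for $z^*\in(K^*)^0$. For $f:X\to\dot Y$ let $\operatorname{dom}(f)=\{x\in X: f(x)\in Y\}$. The function $f$ is *$K$-convex* if

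$$f(tv+(1-t)w)\le_K tf(v)+(1-t)f(w)\qquad(v,w\in\operatorname{dom}(f),\ 0<t<1).$$

In this case $z^*\circ f$ is convex for every $z^*\in(K^*)^0$.

**Definition 1.** Let $x\in\operatorname{dom}(f)$, $k^0\in K\setminus\{0\}$, $\varepsilon\ge0$ and $z^*\in(K^*)^0$.

a) The *$\varepsilon k^0$-subdifferential* $\partial^{\le}_{\varepsilon k^0}f(x)$ consists of all $T\in L(X,Y)$ with

$$T(h)\le_K f(x+h)-f(x)+\varepsilon k^0\qquad(h\in X).$$

b) The set $\partial^{z^*}_{\varepsilon}f(x)$ consists of all $T\in L(X,Y)$ with

$$z^*(T(h))\le z^*(f(x+h))-z^*(f(x))+\varepsilon z^*(k^0)\qquad(h\in X).$$

c) Thierfelder's subdifferential $\partial^{(\not>)}f(x)$ is the union of the sets $\partial^{z^*}_{0}f(x)$ over all $z^*\in(K^*)^0$. Its *domain* is the set of all $x\in\operatorname{dom}(f)$ at which it is non-empty.

Directly from the definitions we have, for every $z^*\in(K^*)^0$,

$$\partial^{\le}_{\varepsilon k^0}f(x)\subseteq\partial^{z^*}_{\varepsilon}f(x)\qquad\text{and}\qquad\partial^{z^*}_{0}f(x)\subseteq\partial^{(\not>)}f(x). \tag{2}$$

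**3.2 The density theorem.** We prove the result for a prescribed functional $z^*$.

**Theorem 1.** *Let $X$ be a Banach space and $Y$ a normed space ordered by a convex cone $K$. Let $z^*\in(K^*)^0$, let $k^0\in K$ with $\|k^0\|=1$, and let $f:X\to\dot Y$ be a $K$-convex function such that $z^*\circ f$ is lower semicontinuous on $X$. If $x_0\in\operatorname{dom}(f)$, $\varepsilon,\mu>0$ and $T_0\in\partial^{z^*}_{\varepsilon}f(x_0)$, then there are $x\in\operatorname{dom}(f)$ and $T\in L(X,Y)$ with*

$$T\in\partial^{z^*}_{0}f(x),\qquad\|x-x_0\|\le\frac1\mu,\qquad\|T-T_0\|\le\mu\varepsilon.$$

*Moreover, the domain of $\partial^{(\not>)}f$ is dense in $\operatorname{dom}(f)$.*

**Proof.** Multiplying $z^*$ by a positive number, we may assume $z^*(k^0)=1$. Put $\lambda=\mu\varepsilon$ and

$$g=z^*\circ(f-T_0),\qquad G(v)=\inf_{w\in X}\big(g(w)+\lambda\|v-w\|\big)\quad(v\in X).$$

The function $g$ is convex and lower semicontinuous, and the assumption on $T_0$ says that $g\ge g(x_0)-\varepsilon$ on $X$. This bound and the choice $w=x_0$ show that $G$ is finite. The choice $w=v$ gives $G\le g$. By the triangle inequality $G$ is $\lambda$-Lipschitz, and it is convex because the expression under the infimum is convex in the pair $(v,w)$.

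*The point $x$.* Starting from $x_0$, choose successively $x_{n+1}\in\operatorname{dom}(f)$ with

$$g(x_{n+1})+\lambda\|x_{n+1}-x_n\|\le\tfrac12\big(g(x_n)+G(x_n)\big). \tag{3}$$

If $G(x_n)<g(x_n)$, this is possible by the definition of $G(x_n)$ as an infimum. Otherwise take $x_{n+1}=x_n$. Rearranging (3) and summing, we get for every $N$

$$\sum_{n=0}^{N}\Big(\lambda\|x_{n+1}-x_n\|+\tfrac12\big(g(x_n)-G(x_n)\big)\Big)\le g(x_0)-g(x_{N+1})\le\varepsilon.$$

Both parts of each summand are non-negative. Since $X$ is complete, it follows that $(x_n)$ converges to a point $x$ with $\|x-x_0\|\le\varepsilon/\lambda=1/\mu$. It also follows that $g(x_n)-G(x_n)\to0$, so

$$g(x)\le\liminf_{n\to\infty} g(x_n)=\lim_{n\to\infty} G(x_n)=G(x).$$

Thus $g(x)=G(x)$, and in particular $x\in\operatorname{dom}(f)$.

*The operator $T$.* By Lemma 1 there is a linear functional $u$ with

$$u(h)\le G(x+h)-G(x)\qquad(h\in X). \tag{4}$$

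Define $T(h)=T_0(h)+u(h)k^0$. The right-hand side of (4) is at most $\lambda\|h\|$. Hence $T\in L(X,Y)$ and $\|T-T_0\|=\|u\|\le\mu\varepsilon$. Since $G\le g$ and $G(x)=g(x)$, the right-hand side of (4) is also at most $g(x+h)-g(x)$. Hence

$$z^*(T(h))=z^*(T_0(h))+u(h)\le z^*(f(x+h))-z^*(f(x))\qquad(h\in X),$$

that is, $T\in\partial^{z^*}_0f(x)$.

*Density.* Let $x_0\in\operatorname{dom}(f)$ be arbitrary and put $\varphi=z^*\circ f$. For every sufficiently small $\delta>0$ we have $\varphi\ge\varphi(x_0)-1$ on the closed ball of radius $2\delta$ about $x_0$. Apply the part already proved, with $T_0=0$, $\varepsilon=1$ and $\mu=1/\delta$, to the function equal to $f$ on this ball and to $\infty$ outside it. We obtain $x\in\operatorname{dom}(f)$ with $\|x-x_0\|\le\delta$ and $T\in L(X,Y)$ with $z^*(T(h))\le\varphi(x+h)-\varphi(x)$ whenever $\|h\|\le\delta$. For arbitrary $h$ choose $t\in(0,1)$ with $t\|h\|\le\delta$. Then, by convexity,

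$$z^*(T(h))\le\frac{\varphi(x+th)-\varphi(x)}{t}\le\varphi(x+h)-\varphi(x).$$

So $T\in\partial^{(\not>)}f(x)$. ∎

**Corollary 1.** *Let $X$ be a Banach space and $Y$ a normed space ordered by a convex cone $K$ with a weakly compact base. Let $f:X\to Y$ be continuous and $K$-convex, and let $k^0\in K$ with $\|k^0\|=1$. If $x_0\in X$, $\varepsilon,\mu>0$ and $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$, then* (1) *holds for some $x\in X$ and $T\in L(X,Y)$. Moreover, the domain of $\partial^{(\not>)}f$ is dense in $\operatorname{dom}(f)=X$.*

**Proof.** Lemma 2 gives $z^*\in(K^*)^0$, and $z^*\circ f$ is continuous. Apply Theorem 1 and the inclusions (2). ∎

**Remarks.** a) Corollary 1 contains both cases (i) and (ii) of [8: Theorem 2]. It assumes no lattice structure, no norm or order completeness of $Y$, and no differentiability property of $X$. The base enters only through $(K^*)^0\ne\emptyset$. This condition cannot be dropped, since without it $\partial^{(\not>)}f$ is empty everywhere.

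b) If $f$ is allowed to take the value $\infty$, Theorem 1 still applies as long as $z^*\circ f$ is lower semicontinuous on $X$. The proof in [8] needs this property as well. Continuity relative to $\operatorname{dom}(f)$ alone is not enough. For example, let $X=Y=\mathbb R$ and $k^0=1$, and let $f(t)=t$ for $t>0$ and $f(t)=\infty$ otherwise. Every subgradient equals $1$, so (1) fails for $x_0=\varepsilon=1$, $T_0=0$ and $\mu<1$.

c) Theorem 1 applies to $Y=L_p[0,1]$ and $Y=C[0,1]$ with $z^*(y)=\int_0^1y(t)\,dt$, and to $Y=l_p$ with $z^*(y)=\sum_n2^{-n}y_n$, where $1\le p\le\infty$ and the cones are the natural ones. The spaces $l_p$ with $1<p<\infty$ are listed in the closing remark of [8], but their positive cones have no weakly compact base. Such a base would contain positive multiples $t_ne_n$ of the unit vectors, and the only possible weak cluster point of this sequence is $0$. For these spaces the weaker assumption of Theorem 1 is therefore needed.
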